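\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,cite}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{A Short Proof of the $\epsilon$-Nash Property for a Forward-Backward Mean Field Linear-Quadratic-Gaussian (LQG) Game}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper revisits the large-population game of Huang, Wang and Xiao, in which each agent controls a scalar, partially coupled forward-backward stochastic differential equation (FBSDE). For i.i.d.\ square-integrable initial states, and under a contraction condition, they showed that the decentralized strategies form an $\epsilon$-Nash equilibrium with $\epsilon=O(1/\sqrt N)$. We give a short, self-contained proof, which consists of a completion of squares in the $N$-agent cost and one Gronwall estimate. It needs no adjoint process, no auxiliary state system and no stability estimate for backward equations. Under the same hypotheses it yields $\epsilon=O(1/N)$, and an example shows that this order cannot be improved in general. The contraction condition serves only to solve the consistency system.
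\end{abstract}

\noindent{\bf Key words:} Completion of squares, decentralized control, $\epsilon$-Nash equilibrium, FBSDE, mean-field game.

\section{Introduction}

In a large-population system, many agents interact through the average of their states. The theory of mean-field games \cite{hmc06,ll} replaces this average by a quantity that can be computed in advance, and so produces strategies that use only local information. One then has to show that these strategies are nearly in equilibrium when the number $N$ of agents is finite. See \cite{BSYY,hcm07} for linear-quadratic-Gaussian (LQG) games with forward dynamics, and \cite{ZH} for the well-posedness of a more general limiting game with forward-backward dynamics. The subject of this paper is the main theorem of Huang, Wang and Xiao \cite[Theorem 5.1]{HWX}, which gives the $\epsilon$-Nash property with $\epsilon=O(1/\sqrt N)$ for an LQG game of forward-backward stochastic differential equations (FBSDEs).

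The proof in \cite{HWX} follows the usual comparison scheme, found also in \cite{BSYY} and, recently, in \cite{FMP}. A limiting control problem is solved first. The true and limiting costs are then compared twice, at the candidate strategy and at a deviation. In \cite{HWX} this takes a Hamiltonian system and its decoupling, followed by four lemmas and two propositions involving three auxiliary state systems. A more direct method expands the cost around the candidate control and estimates the cross term. Cong and Shi \cite{CS} use it to obtain $O(1/\sqrt N)$ for a population of forward agents whose dynamics do not contain the state-average; see also \cite{HCM12} for social optima. The better order $O(1/N)$ was proved for forward linear-quadratic games by Huang and Yang \cite{HY}, who rescale the high-dimensional Riccati equations of the best response problem.

Here we measure a deviation by the difference $w$ between the agent's control and the prescribed feedback, evaluated along the agent's \emph{actual} state. In this variable the $N$-agent cost equals a constant, plus three squares, plus one term that carries the mean-field error as a factor. The main points are the following. (i) This identity holds for all controls, so it replaces the limiting problem and both cost comparisons. (ii) The backward state is eliminated exactly, and only forward states have to be estimated. (iii) The square $R\|w\|^2$ absorbs the error, so no a priori bound on the deviation is needed. (iv) Under the hypotheses of \cite{HWX}, the same step gives $\epsilon=O(1/N)$, which is the best general order.

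The tools themselves are known. Completion of squares is the classical verification argument of linear-quadratic control (see \cite{yz}). An inequality close in spirit to our identity, with a quadratic remainder and a term for a mismatched mean field, is given for forward dynamics by Carmona and Delarue \cite[Section 2.4]{CD}. Gronwall's inequality is applied to a sum over all agents in \cite{BSYY,HWX}. The model, the strategies and the contraction argument of Section 3 are those of \cite{HWX}, but no result of that paper is assumed.

Section 2 describes the game, and Section 3 constructs the strategies. The cost identity is derived in Section 4. Section 5 proves the $\epsilon$-Nash property and the optimality of the rate. Section 6 concludes.

\section{Problem formulation}

Fix $T>0$. A complete probability space carries a standard Brownian motion $W=(W_1,\dots,W_N)$ and real random variables $x_{10},\dots,x_{N0}$, subject to the following assumption.
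\begin{description}
\item[(H1)] The $x_{i0}$ are i.i.d., square-integrable and independent of $W$. Their common law does not depend on $N$.
\end{description}
Put $x_0=\E x_{10}$, and let $\{\mathcal F_t\}$ be the augmented filtration generated by $W$ and all the $x_{i0}$. Let $\mathcal U$ be the Hilbert space of real, square-integrable, $\mathcal F_t$-progressively measurable processes, with
$$\langle f,g\rangle=\E\int_0^Tf(t)g(t)\,dt,\qquad \|f\|^2=\langle f,f\rangle .$$
The Euclidean norm of a vector or matrix is $|\cdot|$. For $v\in\mathbb R^N$ we write $v^{(N)}=\frac1N\sum_jv_j$, so that
\begin{equation}\label{avg}
N|v^{(N)}|^2\le|v|^2 .
\end{equation}
The time argument is usually omitted.

Agent $\mathcal A_i$ chooses a control $u_i\in\mathcal U$. Its forward and backward states satisfy
\begin{subequations}\label{state}
\begin{align}
dx_i&=\big(Ax_i+Bu_i+Fx^{(N)}\big)dt+\sigma x_i\,dW_i,\label{fw}\\
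-dy_i&=\big(Cy_i+Du_i+Hx_i+Lx^{(N)}\big)dt-\sum_{j=1}^Nz_{ij}\,dW_j,\label{bw}
\end{align}
\end{subequations}
with $x_i(0)=x_{i0}$ and $y_i(T)=Kx_i(T)$. Its cost under $u=(u_1,\dots,u_N)$ is
\begin{equation}\label{cost}
J_i(u)=\frac12\,\E\left\{\int_0^T\Big[Q\big(x_i-Sx^{(N)}-\eta\big)^2+Ru_i^2\Big]dt+N_0\,y_i^2(0)\right\}.
\end{equation}
All coefficients are real constants, with $Q\ge0$, $N_0\ge0$ and $R>0$.

We use the standard well-posedness of linear equations with bounded coefficients and square-integrable data \cite{PP,yz}. Thus \eqref{state} has a unique adapted solution with $\E\sup_t(x_i^2+y_i^2)<\infty$ and $z_{ij}\in\mathcal U$. The same holds when some agents use the affine feedback defined below. Each stochastic integral that we meet is a sum of terms $\int XZ\,dW_j$ with $\E\sup_tX^2<\infty$ and $Z\in\mathcal U$. Such a term is a martingale, by the Burkholder--Davis--Gundy and Cauchy--Schwarz inequalities.

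\section{The Consistency Condition System}

Define $\beta$ and $\zeta$ by
\begin{align}
&\dot\beta+(2A+\sigma^2)\beta=R^{-1}B^2\beta^2-Q, &&\beta(T)=0,\label{beta}\\
&\dot\zeta+(A+C)\zeta+H=R^{-1}B\beta\,(D+B\zeta), &&\zeta(T)=K.\label{zeta}
\end{align}
Both exist on $[0,T]$. Indeed, $\beta$ stays nonnegative because $Q\ge0$, and it lies below the solution of \eqref{beta} with $B=0$. Equation \eqref{zeta} is linear. Set
\begin{gather*}
\mathbb A=A-R^{-1}B^2\beta,\qquad \psi=e^{Ct}(D+B\zeta),\qquad \xi_0=R^{-1}\int_0^T\psi^2dt,\\
\Theta_1=\frac{N_0\Theta_2}{1+N_0\xi_0},\qquad \Theta_2=-R^{-1}B(D+B\zeta),\\
\Theta_3=F\beta-QS,\qquad \Theta_4=F\zeta+L .
\end{gather*}
The consistency system asks for deterministic $C^1$ functions $\bar x,\gamma$ and a number $\tau_0$ such that
\begin{subequations}\label{cc}
\begin{align}
&\dot\gamma+\mathbb A\gamma+\Theta_3\bar x-Q\eta=0,\qquad\gamma(T)=0,\label{gamma}\\
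&\tau_0=\int_0^Te^{Ct}\big(\Theta_2\gamma+\Theta_4\bar x\big)dt,\label{tau}\\
&\dot{\bar x}=(\mathbb A+F)\bar x+\big(\zeta(0)x_0+\tau_0\big)\Theta_1e^{Ct}-R^{-1}B^2\gamma,\qquad\bar x(0)=x_0.\label{xbar}
\end{align}
\end{subequations}
With $\bar\Gamma=\exp\int_0^T|\mathbb A|\,dt$ and $\bar\Theta_k=\int_0^T|\Theta_k|\,dt$, the second hypothesis of \cite{HWX} is:
\begin{description}
\item[(H2)] $\rho\triangleq e^{(2|C|+|F|)T}\bar\Gamma\bar\Theta_1\big(\bar\Gamma\bar\Theta_2\bar\Theta_3+\bar\Theta_4\big)+e^{|F|T}R^{-1}B^2T\bar\Gamma^2\bar\Theta_3<1.$
\end{description}

\begin{proposition}\label{fix}
Under \emph{(H2)}, system \eqref{cc} has exactly one solution.
\end{proposition}
{\it Proof.} Insert a continuous function in place of $\bar x$ in \eqref{gamma} and \eqref{tau}, and solve \eqref{xbar} with the resulting $\gamma,\tau_0$. This defines a self-map of $C([0,T])$ whose fixed points correspond to the solutions of \eqref{cc}. For two inputs at uniform distance $d$, variation of constants gives
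$$\sup_t|\gamma-\gamma'|\le\bar\Gamma\bar\Theta_3d,\qquad|\tau_0-\tau_0'|\le e^{|C|T}\big(\bar\Gamma\bar\Theta_2\bar\Theta_3+\bar\Theta_4\big)d,$$
where primes refer to the second input. The outputs therefore differ by at most
$$e^{|F|T}\bar\Gamma\Big(e^{|C|T}\bar\Theta_1|\tau_0-\tau_0'|+R^{-1}B^2T\sup_t|\gamma-\gamma'|\Big)\le\rho d,$$
and Banach's fixed point theorem applies.\hfill$\Box$\medskip

From now on a solution of \eqref{cc} is fixed, and (H2) plays no further role. The decentralized feedback of $\mathcal A_i$ is
\begin{equation}\label{phi}
\phi_i(t,x)=-R^{-1}\Big[B\big(\beta(t)x+\gamma(t)\big)+N_0\theta_i\psi(t)\Big],\qquad
\theta_i=\frac{\zeta(0)x_{i0}+\tau_0}{1+N_0\xi_0}.
\end{equation}
When every agent uses it, the forward states solve
\begin{equation}\label{cl}
d\tilde x_j=\Big[\mathbb A\tilde x_j+F\tilde x^{(N)}+\big(\zeta(0)x_{j0}+\tau_0\big)\Theta_1e^{Ct}-R^{-1}B^2\gamma\Big]dt+\sigma\tilde x_j\,dW_j
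\end{equation}
with $\tilde x_j(0)=x_{j0}$, and the controls are $\tilde u_j(t)=\phi_j(t,\tilde x_j(t))$.

\begin{remark}\upshape
These are exactly the strategies of \cite{HWX}, where they are written with four more functions $\alpha,\xi,\tau,\Theta_5$. The equations defining those functions give $\alpha=-\zeta$, $\xi(0)=\xi_0$, $\tau(0)=\tau_0$ and $\Theta_5e^{Ct}=-R^{-1}N_0\psi/(1+N_0\xi_0)$.
\end{remark}

\section{The Cost Identity}

Fix $i$. The following two quantities depend neither on the controls nor on $N$:
\begin{align*}
g_i={}&F\gamma+QS(S\bar x+\eta)+N_0\theta_ie^{Ct}\Theta_4,\\
V={}&\E\big[\beta(0)x_{i0}^2+2\gamma(0)x_{i0}+N_0(1+N_0\xi_0)\theta_i^2\big]+\int_0^Th\,dt,
\end{align*}
where $h=2F\gamma\bar x+Q(S\bar x+\eta)^2-R^{-1}B^2\gamma^2$.

\begin{lemma}\label{ident}
Assume \emph{(H1)} and let $(\bar x,\gamma,\tau_0)$ solve \eqref{cc}. For any $u\in\mathcal U^N$, with states given by \eqref{state}, put
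$$w=u_i-\phi_i(\cdot,x_i),\qquad\Delta=x^{(N)}-\bar x,\qquad r=y_i(0)-\theta_i.$$
Then
\begin{align}
r&=\E\left[\int_0^T\big(\psi w+e^{Ct}\Theta_4\Delta\big)dt\,\Big|\,\mathcal F_0\right],\label{id1}\\
2J_i(u)&=V+R\|w\|^2+N_0\E r^2+QS^2\|\Delta\|^2+2\langle\Delta,\Theta_3x_i+g_i\rangle.\label{id2}
\end{align}
\end{lemma}
{\it Proof.} By \eqref{phi},
\begin{equation}\label{a}
a\triangleq u_i+R^{-1}B(\beta x_i+\gamma)=w-R^{-1}N_0\theta_i\psi .
\end{equation}

The process $e^{Ct}(y_i-\zeta x_i)$ vanishes at $T$. By \eqref{state} and \eqref{zeta}, its drift is
\begin{multline*}
-e^{Ct}\Big[\big(\dot\zeta+(A+C)\zeta+H\big)x_i+(D+B\zeta)u_i+\Theta_4x^{(N)}\Big]\\
=-\psi a-e^{Ct}\big(\Theta_2\gamma+\Theta_4x^{(N)}\big).
\end{multline*}
Integrate, condition on $\mathcal F_0$, and use \eqref{tau} and \eqref{a}. This gives
$$y_i(0)=\zeta(0)x_{i0}+\tau_0-N_0\xi_0\theta_i+\E\left[\int_0^T\big(\psi w+e^{Ct}\Theta_4\Delta\big)dt\,\Big|\,\mathcal F_0\right].$$
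The first three terms on the right add up to $\theta_i$, which proves \eqref{id1}.

The process $\beta x_i^2+2\gamma x_i$ also vanishes at $T$. By \eqref{beta} and \eqref{gamma}, its drift is
$$\big(R^{-1}B^2\beta^2-Q\big)x_i^2+2\big(R^{-1}B^2\beta\gamma-\Theta_3\bar x+Q\eta\big)x_i+2(\beta x_i+\gamma)\big(Bu_i+Fx^{(N)}\big).$$
The sum of this drift and the integrand of \eqref{cost} is
\begin{multline*}
Ra^2+2\Theta_3x_i\Delta+2F\gamma x^{(N)}+Q\big(Sx^{(N)}+\eta\big)^2-R^{-1}B^2\gamma^2\\
=Ra^2+QS^2\Delta^2+2\Delta\big(\Theta_3x_i+F\gamma+QS(S\bar x+\eta)\big)+h.
\end{multline*}
Integrating and taking expectations, we obtain
\begin{equation}\label{mid}
\begin{aligned}
2J_i(u)={}&\E\big[\beta(0)x_{i0}^2+2\gamma(0)x_{i0}\big]+\int_0^Th\,dt+R\|a\|^2+N_0\E y_i^2(0)\\
&+QS^2\|\Delta\|^2+2\big\langle\Delta,\Theta_3x_i+F\gamma+QS(S\bar x+\eta)\big\rangle .
\end{aligned}
\end{equation}
Since $\theta_i$ is $\mathcal F_0$-measurable, \eqref{a} and \eqref{id1} give
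\begin{align*}
R\|a\|^2&=R\|w\|^2-2N_0\langle\theta_i\psi,w\rangle+N_0^2\xi_0\E\theta_i^2,\\
N_0\E y_i^2(0)&=N_0\E r^2+2N_0\langle\theta_i\psi,w\rangle+2\langle\Delta,N_0\theta_ie^{Ct}\Theta_4\rangle+N_0\E\theta_i^2 .
\end{align*}
On substitution in \eqref{mid}, the terms $\langle\theta_i\psi,w\rangle$ cancel and \eqref{id2} remains.\hfill$\Box$

\begin{remark}\upshape
The proof uses nothing about $x^{(N)}$ except that it belongs to $\mathcal U$. If $x^{(N)}$ is replaced by $\bar x$ in \eqref{state} and \eqref{cost}, then $\Delta=0$, and the cost attains its minimum $V/2$ exactly when $w=0$. So the lemma also solves the limiting control problem of \cite{HWX}, although we do not need this.
\end{remark}

\section{$\epsilon$-Nash Equilibrium Analysis}

When $\mathcal A_i$ deviates, the other agents may keep either their feedback laws, as in the proof in \cite{HWX}, or their control processes. We allow both.

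\begin{definition}
A deviation of $\mathcal A_i$ is a profile $u\in\mathcal U^N$, with forward states $x_1,\dots,x_N$, in which $u_i\in\mathcal U$ is arbitrary and either
\begin{description}
\item[(a)] $u_j=\phi_j(\cdot,x_j)$ for all $j\ne i$, or
\item[(b)] $u_j=\tilde u_j$ for all $j\ne i$.
\end{description}
We call $\tilde u=(\tilde u_1,\dots,\tilde u_N)$ an $\epsilon$-Nash equilibrium if $J_i(\tilde u)\le J_i(u)+\epsilon$ for every $i$ and every deviation $u$ of $\mathcal A_i$.
\end{definition}

Below, $c$ denotes a positive constant that may change from line to line. It depends only on $T$, the coefficients, the law of $x_{10}$ and the chosen solution of \eqref{cc}. In particular it is independent of $N$, of $i$ and of the deviation.

\begin{theorem}\label{main}
Under \emph{(H1)--(H2)}, for every $N\ge1$ the profile $\tilde u$ is an $\epsilon$-Nash equilibrium with $\epsilon=c/N$. The same holds under \emph{(H1)} alone for the strategies built from any solution of \eqref{cc}.
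\end{theorem}

This contains \cite[Theorem 5.1]{HWX}. Besides Lemma \ref{ident}, the proof needs one estimate. Fix a deviation $u$ of $\mathcal A_i$, define $w$ and $\Delta$ as in Lemma \ref{ident}, and put $\tilde\Delta=\tilde x^{(N)}-\bar x$.

\begin{lemma}\label{est}
Under the assumptions of Lemma \ref{ident},
\begin{align}
\|\tilde x_i\|+\sqrt N\,\|\tilde\Delta\|&\le c,\label{e1}\\
\|x_i-\tilde x_i\|+\sqrt N\,\|\Delta-\tilde\Delta\|&\le c\,\|w\|.\label{e2}
\end{align}
\end{lemma}
{\it Proof.} Let $dX=b\,dt+\Sigma\,dW$ in a Euclidean space of any dimension, with $\E\sup_t|X|^2<\infty$. Suppose that $|b|^2+|\Sigma|^2\le\kappa|X|^2+f^2$ for a constant $\kappa\ge0$ and some $f\in\mathcal U$. The drift $2X\cdot b+|\Sigma|^2$ of $|X|^2$ is then at most $(1+\kappa)|X|^2+f^2$, and Gronwall's inequality gives
\begin{equation}\label{gron}
\E\int_0^T|X|^2dt\le Te^{(1+\kappa)T}\big(\E|X(0)|^2+\|f\|^2\big).
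\end{equation}
We use this twice. In both cases \eqref{avg} allows us to take $\kappa$ independent of $N$.

First let $X=(\tilde x_1,\dots,\tilde x_N,N\tilde\Delta)$. Summing \eqref{cl} over $j$ and subtracting $N$ times \eqref{xbar}, we find
$$d(N\tilde\Delta)=\Big[(\mathbb A+F)N\tilde\Delta+\zeta(0)\Theta_1e^{Ct}N\tilde\Delta(0)\Big]dt+\sigma\sum_{j=1}^N\tilde x_j\,dW_j .$$
This equation and \eqref{cl} show that \eqref{gron} applies with $f^2=c\,(N+|X(0)|^2)$. By (H1), $\E|X(0)|^2=N\big(\E x_{10}^2+\operatorname{Var}x_{10}\big)$. Hence
$$\sum_{j=1}^N\|\tilde x_j\|^2+N^2\|\tilde\Delta\|^2\le cN.$$
The $\tilde x_j$ have the same law, because \eqref{cl} is symmetric in the i.i.d.\ pairs $(x_{j0},W_j)$ and has a unique solution. This gives \eqref{e1}.

Next let $X=(x_j-\tilde x_j)_{1\le j\le N}$. Then $X(0)=0$ and
$$dX_j=\big(A_jX_j+FX^{(N)}+Bw\,\mathbf 1_{\{j=i\}}\big)dt+\sigma X_j\,dW_j .$$
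Here $A_i=\mathbb A$, while for $j\ne i$ we have $A_j=\mathbb A$ in case (a) and $A_j=A$ in case (b). So \eqref{gron} applies with $f^2=cw^2$, and $\sum_j\|X_j\|^2\le c\|w\|^2$. Since $\Delta-\tilde\Delta=X^{(N)}$, \eqref{e2} follows from \eqref{avg}.\hfill$\Box$\medskip

\noindent{\it Proof of Theorem \ref{main}.} By Proposition \ref{fix}, it suffices to prove the second assertion. Apply Lemma \ref{ident} to $\tilde u$, for which the term $w$ is zero. By \eqref{id1} and Jensen's inequality, the corresponding $r$ has second moment at most $c\|\tilde\Delta\|^2$. Thus \eqref{id2} and \eqref{e1} give
\begin{equation}\label{up}
2J_i(\tilde u)\le V+\frac cN+2\langle\tilde\Delta,\Theta_3\tilde x_i+g_i\rangle .
\end{equation}
For the deviation $u$, discarding two squares in \eqref{id2} gives
$$2J_i(u)\ge V+R\|w\|^2+2\langle\Delta,\Theta_3x_i+g_i\rangle .$$
Subtract these, and use the Cauchy--Schwarz inequality, Lemma \ref{est} and $\|g_i\|\le c$. We obtain
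\begin{align*}
2J_i(\tilde u)-2J_i(u)
&\le\frac cN-R\|w\|^2-2\langle\Delta-\tilde\Delta,\Theta_3x_i+g_i\rangle-2\langle\tilde\Delta,\Theta_3(x_i-\tilde x_i)\rangle\\
&\le\frac{c_1}N-R\|w\|^2+\frac{c_1}{\sqrt N}\,\|w\|\big(1+\|w\|\big),
\end{align*}
where $c_1$ is a fixed constant of the same kind as $c$. If $N\ge N_*\triangleq(2c_1/R)^2$, the right side is at most
$$\frac{c_1}N+\frac{c_1}{\sqrt N}\|w\|-\frac R2\|w\|^2\le\frac1N\Big(c_1+\frac{c_1^2}{2R}\Big).$$
If $N<N_*$, then $J_i(u)\ge0$, \eqref{up} and \eqref{e1} give $J_i(\tilde u)-J_i(u)\le c\le cN_*/N$.\hfill$\Box$

\begin{remark}\upshape
The order $1/N$ cannot be improved under (H1)--(H2). Take $T=D=L=R=N_0=1$ and all other coefficients zero, and let $x_{10}$ have mean $0$ and variance $1$. Then $\rho=0$ and $\tilde u=0$. For any controls, $x_j(t)=x_{j0}$ and
$$y_i(0)=x^{(N)}(0)+\E\Big[\int_0^1u_i\,dt\,\Big|\,\mathcal F_0\Big].$$
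Hence $J_i(\tilde u)=\frac1{2N}$, while the admissible deviation $u_i=-\frac12x^{(N)}(0)$ costs $\frac1{4N}$. In this example, therefore, $\epsilon\ge\frac1{4N}$.
\end{remark}

\section{Conclusions}

For the scalar, partially coupled game of \cite{HWX}, the $\epsilon$-Nash property follows from the identity \eqref{id2} and the bound \eqref{gron}. Under (H1), it holds with $\epsilon=O(1/N)$ whenever the consistency system is solvable, and in particular under (H2). The proof relies on the absence of backward states from the forward equation. It would be of interest to find a similar identity for fully coupled systems.

\begin{thebibliography}{99}

\bibitem{BSYY} A. Bensoussan, K. Sung, S. Yam and S. Yung. Linear-quadratic mean field games. \emph{J. Optim. Theory Appl.}, \textbf{169}, 496--529, 2016.

\bibitem{CD} R. Carmona and F. Delarue. Probabilistic analysis of mean-field games. \emph{SIAM J. Control Optim.}, \textbf{51}, 2705--2734, 2013. Section numbers refer to arXiv:1210.5780.

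\bibitem{CS} W. Cong and J. Shi. Direct approach of linear-quadratic Stackelberg mean field games of backward-forward stochastic systems. arXiv:2401.15835, 2024.

\bibitem{FMP} N. Fontana, M. Martini and H. Pham. Linear-quadratic mean field games with Volterra dynamics. arXiv:2610.37622, 2026.

\bibitem{HWX} J. Huang, S. Wang and H. Xiao. Mean field linear-quadratic-Gaussian (LQG) games of forward-backward stochastic differential equations. arXiv:1311.1876, 2013.

\bibitem{hcm07} M. Huang, P. Caines and R. Malham\'e. Large-population cost-coupled LQG problems with nonuniform agents: individual-mass behavior and decentralized $\varepsilon$-Nash equilibria. \emph{IEEE Trans. Automat. Control}, \textbf{52}, 1560--1571, 2007.

\bibitem{HCM12} M. Huang, P. Caines and R. Malham\'e. Social optima in mean field LQG control: centralized and decentralized strategies. \emph{IEEE Trans. Automat. Control}, \textbf{57}, 1736--1751, 2012.

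\bibitem{hmc06} M. Huang, R. Malham\'e and P. Caines. Large population stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash certainty equivalence principle. \emph{Commun. Inf. Syst.}, \textbf{6}, 221--251, 2006.

\bibitem{HY} M. Huang and X. Yang. Linear quadratic mean field games: decentralized $O(1/N)$-Nash equilibria. arXiv:2107.09168, 2021.

\bibitem{ZH} Z. Huang. Mean field games with forward-backward state dynamics: maximum principle and well-posedness. arXiv:2612.25233, 2026.

\bibitem{ll} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Japan. J. Math.}, \textbf{2}, 229--260, 2007.

\bibitem{PP} E. Pardoux and S. Peng. Adapted solution of a backward stochastic differential equation. \emph{Systems Control Lett.}, \textbf{14}, 55--61, 1990.

\bibitem{yz} J. Yong and X. Y. Zhou. \emph{Stochastic Controls: Hamiltonian Systems and HJB Equations}. Springer-Verlag, New York, 1999.

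\end{thebibliography}
\end{document}
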